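\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\def\ci{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}

\title{Identification for Nonignorable Missing Data by Data Fusion:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Wang, Ghassami and Shpitser that the mean of a self-censoring outcome is identified once a dataset that is missing not at random (MNAR) is pooled with one that is missing at random (MAR). We prove it from two facts: the target law is a reweighting of the complete cases, and the auxiliary data fix one of its marginals. Identification follows by subtracting two candidate laws, and the explicit formula follows by conditioning once. The proof needs no densities, identifies the whole law of the primary domain, and also covers the authors' other model. An example shows that an integrability condition, used tacitly in the original proof, cannot be dropped.
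\end{abstract}

\section{Introduction}

When the chance of recording an outcome depends on the outcome itself, the data are MNAR, and the outcome mean is generally not identified. One remedy is a \emph{shadow variable}, which is informative about the outcome but has no further bearing on missingness. Under a completeness condition, such a variable identifies the full data law \citep{dh2010,miao2024}.

\citet{wang2023} study a primary dataset in which the outcome and a second variable go missing together, and an auxiliary dataset in which the second variable is MAR. Missingness in the primary dataset is driven by the second variable in their Model 1, and by the outcome in their Model 2. Their main result, Theorem 2, identifies the outcome mean in Model 2 and gives a formula for it. Its proof establishes three identities for an odds ratio function and recovers the density of the shadow variable among nonrespondents. A ratio of densities then serves as the right-hand side of a Fredholm equation for a normalized odds ratio.

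Shorter arguments are known for closely related theorems. The nearest is due to \citet{dh2010}, who already allows the law of the shadow variable to come from auxiliary data. He shows that the response probability is the unique solution of a conditional moment equation, under a completeness condition on the full data law. \citet{yang2019} and \citet{zuo2026} impose completeness on the complete cases and solve an integral equation for the odds of nonresponse.

In this paper, we compare candidate laws directly. Two target laws that fit the same data differ by a function of the covariates and the outcome, multiplied by the law of the complete cases. They also agree on the joint law of the covariates and the shadow variable. Completeness says exactly that such a difference is zero.

The ingredients have earlier sources. The reweighting is inverse probability weighting \citep{ht1952}, and applying completeness to the discrepancy between two candidate weights is the idea of \citet{dh2010}. A comparison of two candidate laws, through their ratio, appears in \citet[Theorem 2]{miao2015}. \citet{wang2023} themselves use our two starting identities, in moment form, to justify their parametric estimators. Our contribution is to show that these identities suffice for the whole theorem, including its formula.

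Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:id} states the assumptions and results. Section~\ref{sec:disc} compares the proof with earlier ones. The Appendix contains the proofs, which use only basic properties of conditional expectation.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Missing Data.} The covariates $X$ are always recorded. The real outcome $Y^{(1)}$ and a further variable $M^{(1)}$ may be missing, and $Y$ and $M$ denote their recorded versions. The variables $X$ and $M^{(1)}$ take values in arbitrary standard Borel spaces. A quantity is \emph{identified} if it has the same value under any two full laws that satisfy the stated assumptions and induce the same observed law.

\paragraph{Problem setup.} Each unit has an observed domain label $G\in\{1,2\}$ and an observed response indicator $R\in\{0,1\}$. In the primary domain, $G=1$, we see $(M^{(1)},Y^{(1)})$ exactly when $R=1$. In the auxiliary domain, $G=2$, we see $M^{(1)}$ exactly when $R=1$, and we never see the outcome. We work with three measures:
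\begin{align*}
P(A)&=p\big((X,M^{(1)},Y^{(1)})\in A\mid G=1\big) &&\text{(target law)},\\
Q(A)&=p\big((X,M^{(1)},Y^{(1)})\in A,\ R=1\mid G=1\big) &&\text{(complete cases)},\\
\Lambda(dx,dm)&=p(M\in dm\mid X=x,R=1,G=2)\,p(X\in dx\mid G=1) &&\text{(fused marginal)}.
\end{align*}
The observed law determines $Q$ and $\Lambda$. A subscript $XM$ denotes the marginal of a measure on the coordinates $(x,m)$, and $fQ$ denotes the measure with density $f$ relative to $Q$. We write $\E_1$ for expectation given $R=1,G=1$, that is, under $Q$ rescaled to have mass one.

\paragraph{Estimands.} We seek $\beta=\E[Y^{(1)}\mid G=1]=\int y\,dP$, and assume throughout that $\int|y|\,dP<\infty$.

\section{Identification}
\label{sec:id}

Assumptions 1--5 and Theorems 1--2 are numbered as in \citet{wang2023}. Conditions (C1)--(C3) make explicit what that paper uses without stating.

\subsection{Data Fusion Assumptions}

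\begin{ass}[MAR in the auxiliary domain]\label{a1}
$M^{(1)}\ci R\mid X,G=2$.
\end{ass}

\begin{ass}[Random selection into domains]\label{a2}
$M^{(1)}\ci G\mid X$.
\end{ass}

Let $\pi(x,m,y)=p(R=1\mid X=x,M^{(1)}=m,Y^{(1)}=y,G=1)$ be the response probability. Both models need the usual support conditions.
\begin{itemize}
\item[(C1)] The law of $X$ given $G=1$ is absolutely continuous with respect to its law given $R=1,G=2$, and both conditioning events have positive probability.
\item[(C2)] $\pi>0$ holds $P$-almost surely.
\end{itemize}
Without these, the conditional distributions and the odds ratio in the original formulas are not defined everywhere they are needed. We take a version of $\pi$ with values in $(0,1]$ and set $w=1/\pi$.

\begin{prop}\label{prop:two}
Under Assumptions~\ref{a1} and~\ref{a2} and conditions (C1)--(C2),
\begin{equation}\label{eq:two}
P=wQ \qquad\text{and}\qquad P_{XM}=\Lambda .
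\end{equation}
\end{prop}

The two models differ in which arguments the weight $w$ may have.

\subsection{Model 1}

\begin{ass}[Missingness driven by $M^{(1)}$]\label{a3}
$Y^{(1)}\ci R\mid X,M^{(1)},G=1$.
\end{ass}

Equivalently, $w$ can be taken to be a function of $(x,m)$.

\begin{thm}[Model 1; \citealp{wang2023}]\label{thm1}
Let $g_1(X,M)=\E_1[Y\mid X,M]$. Under Assumptions~\ref{a1}--\ref{a3} and conditions (C1)--(C2), $\beta$ is identified, and
\[
\beta=\int g_1\,d\Lambda=\E\big[\,\E[g_1(X,M)\mid X,R=1,G=2]\mid G=1\big].
\]
\end{thm}

\subsection{Model 2}

\begin{ass}[Shadow variable]\label{a4}
(i) $M^{(1)}\ci R\mid X,Y^{(1)},G=1$. (ii) $M^{(1)}$ and $Y^{(1)}$ are dependent given $X,R=1,G=1$.
\end{ass}

Part (i) says that $w$ can be taken to be a function of $(x,y)$. We will not need part (ii).

The original formula is written in terms of the odds ratio
\begin{equation}\label{eq:or}
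OR=\frac{p(y\mid x,m,R=0,G=1)}{p(y\mid x,m,R=1,G=1)}\bigg/
\frac{p(0\mid x,m,R=0,G=1)}{p(0\mid x,m,R=1,G=1)},
\end{equation}
where the densities are those of $Y^{(1)}$. The parts of $P$ with $R=0$ and $R=1$ are $(w-1)Q$ and $Q$. The first fraction in \eqref{eq:or} is therefore $w(x,y)-1$ times a factor free of $y$. Hence, whenever \eqref{eq:or} is defined,
\begin{equation}\label{eq:orw}
OR(x,y)=\frac{w(x,y)-1}{w(x,0)-1}.
\end{equation}
The odds ratio enters the formula only through a weighted mean, in which the denominator of \eqref{eq:orw} cancels:
\begin{equation}\label{eq:mu}
\mu(X,M)=\frac{\E_1[Y\cdot OR\mid X,M]}{\E_1[OR\mid X,M]}
=\frac{\E_1[Y(w-1)\mid X,M]}{\E_1[w-1\mid X,M]} .
\end{equation}
The last expression, with $0/0=0$, needs neither densities nor a baseline value. We take it as the general definition of $\mu$.

\begin{ass}[Completeness]\label{a5}
If $h(X,Y)$ is square integrable and $\E_1[h(X,Y)\mid X,M]=0$ almost surely, then $h=0$ $Q$-almost everywhere.
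\end{ass}

Square integrability refers to $Q$. The proof of Theorem~\ref{thm2} is unchanged for any other reference measure shared by the laws being compared. Assumption~\ref{a5} can only be applied to square integrable functions, so we state the corresponding condition on the weight.
\begin{itemize}
\item[(C3)] For some function $a(x)>0$, the function $a(x)\{w(x,y)-1\}$ is square integrable.
\end{itemize}
The original proof applies Assumption~\ref{a5} to an equation for $\widetilde{OR}=OR/\E_1[OR\mid X]$, and so takes $\widetilde{OR}$ to be square integrable. By \eqref{eq:orw}, that is (C3) with the particular choice $a=1/\E_1[w-1\mid X]$. Condition (C3) holds automatically if $\pi$ is bounded away from zero. It also holds if the outcome has finitely many values, with $a(x)=1/\max_y w(x,y)$.

\begin{thm}[Model 2; \citealp{wang2023}]\label{thm2}
Under Assumptions~\ref{a1}, \ref{a2}, \ref{a4}(i) and~\ref{a5} and conditions (C1)--(C3), the law of $(X,M^{(1)},Y^{(1)},R)$ given $G=1$ is identified. In particular $\mu$ and $\beta$ are identified, and
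\begin{equation}\label{eq:main}
\beta=\int y\,dQ+\int\mu\;d(\Lambda-Q_{XM}).
\end{equation}
\end{thm}

For discrete variables, the mass of $\Lambda-Q_{XM}$ at $(x,m)$ is
\[
\{p(m\mid x,R=1,G=2)-p(m,R=1\mid x,G=1)\}\;p(x\mid G=1).
\]
Substituting $p(x\mid G=1)=p(x,R=0\mid G=1)/p(R=0\mid x,G=1)$ and writing $\mu$ as a sum over $y$ turns \eqref{eq:main} into the formula as originally stated:
\begin{align*}
\beta=\sum_{y,m,x}&\,y\;p(y\mid x,m,R=1,G=1)\bigg(p(m,x,R=1\mid G=1)
+\frac{OR(x,y)}{\E_1[OR\mid X=x,M=m]}\\
&\times\frac{p(m\mid x,R=1,G=2)-p(m,R=1\mid x,G=1)}{p(R=0\mid x,G=1)}\;p(x,R=0\mid G=1)\bigg).
\end{align*}
The same holds with densities and integrals in place of masses and sums.

Our last result shows that any proof of the theorem needs some condition such as (C3). It plays no part in the proof of Theorem~\ref{thm2}.

\begin{prop}\label{prop:ex}
There are two full laws with the same observed law, both satisfying Assumptions~\ref{a1}, \ref{a2}, \ref{a4} and~\ref{a5} and conditions (C1)--(C2), under which $\beta=1/3$ and $\beta=5/6$ respectively.
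\end{prop}

\section{Discussion}
\label{sec:disc}

We obtained both identification theorems of \citet{wang2023} from the identities \eqref{eq:two}. The proof of Theorem~\ref{thm2} dispenses with the normalized odds ratio, the evaluation of its normalizing constants, the ratio of shadow variable densities, and the derivation of the Fredholm equation. The odds ratio appears only to match the original statement.

The arguments of \citet{dh2010} and \citet{yang2019} could also be adapted to this model. One would first recover from the pooled data either $p(R=1\mid X,M^{(1)},G=1)$ or the density of $M^{(1)}$ among nonrespondents. One would then derive an equation involving that quantity, prove that its solution is unique, and rebuild the law from the solution. The odds ratio formula would still remain to be proved. Our identification argument omits the first step, because the shared marginal cancels when two laws are subtracted. The single identity $P=wQ$ replaces both the derivation and the rebuilding, and it also gives the formula.

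The saving over these arguments is smaller than the saving over the original proof, and we claim no new principle of identification. Together, the identities \eqref{eq:two} are an integrated form of their equations, and completeness plays the same role in all of these proofs. We have not addressed estimation, for which we refer to \citet{wang2023}.

\appendix
\section{PROOFS}

\paragraph{Proposition~\ref{prop:two}.}
The definition of conditional probability gives $Q=\pi P$, so $P=wQ$ by (C2). By Assumption~\ref{a2} and then Assumption~\ref{a1},
\[
p(M^{(1)}\in dm\mid x,G=1)=p(M^{(1)}\in dm\mid x,G=2)=p(M\in dm\mid x,R=1,G=2).
\]
By (C1) this holds for almost every $x$ in the primary domain, so $P_{XM}=\Lambda$. \hfill$\square$

\paragraph{Theorem~\ref{thm1}.}
We have
\[
\beta=\int y\,w\,dQ=\int g_1\,w\,dQ=\int g_1\,d\Lambda .
\]
The outer equalities are \eqref{eq:two}. The middle one conditions on $(X,M)$, of which $w$ is a function by Assumption~\ref{a3}. \hfill$\square$

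\paragraph{Theorem~\ref{thm2}.}
\emph{Identification.} Take two full laws that satisfy the hypotheses and have the same observed law, and mark the second with primes. They share $Q$ and $\Lambda$. By \eqref{eq:two}, for every measurable set $B$,
\[
\int \mathbf 1_B(x,m)\,(w-w')\,dQ=\Lambda(B)-\Lambda(B)=0,
\qquad\text{that is,}\qquad \E_1[w-w'\mid X,M]=0 .
\]
Put $h=\min(a,a',1)\,(w-w')$. This is a function of $(x,y)$ by Assumption~\ref{a4}(i). It is square integrable by (C3), since $|h|\le a(w-1)+a'(w'-1)$. Its first factor depends only on $x$, so $\E_1[h\mid X,M]=0$. Assumption~\ref{a5} gives $h=0$, and hence $P=wQ=w'Q=P'$. The two laws therefore have the same part $Q$ on $R=1$ and the same part $P-Q$ on $R=0$.

\emph{Formula.} We have
\[
\beta-\int y\,dQ=\int y\,(w-1)\,dQ=\int\mu\,(w-1)\,dQ=\int\mu\;d(\Lambda-Q_{XM}).
\]
The outer equalities are again \eqref{eq:two}. The middle one conditions on $(X,M)$ and uses the definition \eqref{eq:mu}. All integrals converge absolutely, because the same conditioning gives $\int|\mu|(w-1)\,dQ\le\int|y|(w-1)\,dQ\le\int|y|\,dP$. \hfill$\square$

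\paragraph{Proposition~\ref{prop:ex}.}
The construction is modeled on the classical example of a family that is boundedly complete but not complete \citep{ls1950}. Let $X$ be constant, and let $Q$ be supported on the pairs $(m,y)$ with $m\in\{1,2,\dots\}$ and $y\in\{0,m\}$, with masses
\[
Q(m,0)=\tfrac14\,2^{-m},\qquad Q(m,m)=\tfrac14\,4^{-m}.
\]
Define two weights by $w\equiv3$ and by $w'(0)=2$, $w'(y)=3+2^y$ for $y\ge1$. Both $wQ$ and $w'Q$ give the value $m$ the marginal mass $\Lambda(m)=\frac34(2^{-m}+4^{-m})$, and these masses sum to one.

Let $G$ be uniform on $\{1,2\}$. In the primary domain, the first law draws $(M^{(1)},Y^{(1)})$ from $wQ$ and sets $R=1$ with probability $1/w(Y^{(1)})$. The second law does the same with $w'$. In the auxiliary domain, both draw $M^{(1)}$ from $\Lambda$ and let $R$ be an independent fair coin.

The two observed laws coincide, and Assumptions~\ref{a1}, \ref{a2}, \ref{a4}(i) and conditions (C1)--(C2) hold by construction. Assumption~\ref{a4}(ii) holds because $Y=1$ can occur only when $M=1$. For Assumption~\ref{a5}, the equation $\E_1[h(Y)\mid M]=0$ forces $h(m)=-2^mh(0)$ for every $m\ge1$. Then
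\[
\int h^2\,dQ\ \ge\ \sum_{m\ge1}\tfrac14\,h(0)^2 ,
\]
so a square integrable $h$ has $h(0)=0$ and vanishes identically. Finally, the two means are
\[
\beta=\tfrac34\sum_{m\ge1}m\,4^{-m}=\tfrac13,\qquad
\beta'=\beta+\tfrac14\sum_{m\ge1}m\,2^{-m}=\tfrac56 .
\]
The only hypothesis of Theorem~\ref{thm2} that fails is (C3), for the second law. \hfill$\square$

\end{document}
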